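# Robust Estimation Costs the Square of Detection, for Every Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse mean can be estimated from about $s$ clean samples, but efficient outlier-robust estimators use about $s^2$. We show that this is one case of a general law. For an arbitrary set of signal directions, let $m$ be the number of clean Gaussian samples that a degree-$D$ polynomial needs to *detect* a signal near that set. We convert such a polynomial into a robust *estimator* with error $O(\epsilon\sqrt{\log(1/\epsilon)})$ that uses $m^{2+\eta}/\epsilon^2$ samples, up to logarithms, for any fixed $\eta>0$. It runs in quasi-polynomial time when $D$ is polylogarithmic. For constant $D$ it runs in polynomial time, at the cost of a factor $d^\eta$ in samples. Conversely, for every set of directions, low-degree and statistical query algorithms need about $m^2/\epsilon^2$ samples. The estimator also applies to linear, generalized linear and logistic models. As a consequence, estimation over any semidefinite-representable constraint set can be made robust by essentially squaring its statistical dimension.

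## 1 Introduction

Structural assumptions make estimation possible when the dimension $d$ exceeds the sample size $n$. With clean data, a single theory based on Gaussian width covers sparsity, group sparsity, low rank and many other structures [7]. When an $\epsilon$ fraction of the data is corrupted and the estimator must be efficient, most of what is known concerns sparsity.

Du, Balakrishnan and Singh [13], and independently Li [22], gave the first efficient robust estimators for $s$-sparse parameters. These use about $s^2\log d/\epsilon^2$ samples, a factor $s$ more than inefficient methods. A statistical query lower bound [12] and a reduction from a variant of planted clique [6] indicate that the loss is unavoidable. Later work treated unknown covariance [10], sharpened the error [11] and reduced the running time [19].

Beyond sparsity, Prasadan and Neykov [25] found the robust minimax rate for star-shaped constraints, without regard to computation. Neykov [23] gave efficient, nearly minimax estimators for certain type-2 convex bodies and asked about other constraints. The sparse case suggests that the answer cannot in general be the minimax rate. This leaves a basic question: *which property of a structure determines the sample size needed for efficient robust estimation?*

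We show that it is the difficulty of an easier problem, namely detecting a signal in clean data. Our contributions are as follows.

1. We turn any polynomial test that detects with $m$ samples into a robust estimator that uses about $m^2/\epsilon^2$ samples (Theorem 3.1).
2. We prove a matching lower bound for each structure individually (Theorem 3.2).
3. We deduce that the passage from $s$ to $s^2$ extends, with the sharp exponent, to every constraint set with a small semidefinite description (Corollary 3.2).

Section 2 defines the problem and gives examples. Section 3 states the results, and Section 4 describes the algorithm and its main ingredients. All proofs are in the appendices.

## 2 Background and Problem Setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote universal constants, with subscripts marking any dependence on parameters.

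### 2.1 Robust estimation

An *$\epsilon$-corrupted sample* consists of $n$ independent draws, of which an adversary has inspected all and replaced at most $\epsilon n$. We take $\epsilon n$ to be an integer. Except with probability $e^{-c\epsilon n}$, this adversary can simulate any distribution within total variation distance $\epsilon/2$ of the model, and hence also Huber contamination at rate $\epsilon/2$. We consider two kinds of targets.

**Mean estimation:** The clean data are $x\sim N(\theta,I_d)$.

**Regression functionals:** The clean data are pairs $(x,y)$ with $x\sim N(0,I_d)$, and $\theta=\mathbb E[f(x,y)\,x]$ for a known function with $|f|\le1$. If $y$ depends on $x$ only through $\langle\beta,x\rangle$, then $\theta$ is a multiple of $\beta$ for any $f=f(y)$. This covers the regression models of [13]. For example, take $f=2y-1$ in a logistic model. In the linear model with standard Gaussian noise, $f=\operatorname{sign}(y)$ gives $\theta=\sqrt{2/\pi}\,\beta/\sqrt{1+|\beta|^2}$.

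### 2.2 Detection complexity

A *structure* is any nonempty compact set $T$ of unit vectors. It contains the directions in which two admissible parameters can differ. Since an adversary can shift a mean slightly without being noticed, we fix a tolerance $\gamma\in(0,1/2]$ and put $T_\gamma=\{v:\operatorname{dist}(v,T)\le\gamma\}$.

**Definition 2.1.** Let $D\ge2$ be even. A *degree-$D$ test of complexity $m$* is a tensor $H\in(\mathbb R^d)^{\otimes D}$ of unit Euclidean norm such that
$$\langle H,v^{\otimes D}\rangle\ge m^{-D/2}\qquad\text{for all }v\in T_\gamma .$$
The *detection complexity* $m_{D,\gamma}(T)$ is the least such $m$.

The best $H$ is the normalized point of least norm in the convex hull of $\{v^{\otimes D}:v\in T_\gamma\}$. Hence
$$m_{D,\gamma}(T)^{-D}=\min_\nu\ \mathbb E\,\langle v,v'\rangle^D, \tag{1}$$
where $v,v'$ are independent draws from a distribution $\nu$ on $T_\gamma$. Some minimizer has finite support. Since $\mathbb E\langle v,v'\rangle^2\ge(1-\gamma)^4/d$, we always have $1\le m_{D,\gamma}(T)\le4\sqrt d$.

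Up to a factor $O(D)$, the number $m=m_{D,\gamma}(T)$ is the usual low-degree threshold [17, 21] for telling $N(0,I)$ from $N(v,I)$. Given $D$ batches of size $k$ with means $\bar x_1,\dots,\bar x_D$, the statistic $k^{D/2}\langle H,\bar x_1\otimes\dots\otimes\bar x_D\rangle$ has mean zero and variance one under the null. Under the alternative its mean is at least $(k/m)^{D/2}$. Conversely, with $k$ samples and the prior in (1), the degree-$D$ likelihood ratio has squared norm at most $e^{k/m}$.

### 2.3 Illustrative examples

The following bounds hold for every $\gamma\le1/2$.

**Sparsity and group sparsity:** Split the coordinates into $g\ge s^2$ groups $G_j$ of size $k$. Let $T$ consist of the unit vectors with $\sum_j|t_{G_j}|\le2\sqrt s$. Then
$$c\,s\sqrt k/D\ \le\ m_{D,\gamma}(T)\ \le\ 16\,g^{1/D}s\sqrt k .$$
For the upper bound, every $v\in T_\gamma$ has a group of norm at least $1/(4\sqrt s)$, so we can use the test $g^{-1/2}k^{-D/4}\sum_j|v_{G_j}|^D$. For the lower bound, choose $s$ groups at random and put a uniform vector of norm $s^{-1/2}$ in each. If two draws share $J$ groups, their inner product has $L^D$ norm $O(\sqrt{DJ/k}/s)$, and $\|J\|_{L^{D/2}}=O(D)$.

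**Low rank:** Let $d=a^k$, and let $T$ contain all rank-one unit tensors of order $k$. A product of uniform unit vectors gives $m_{D,\gamma}(T)\ge\sqrt d/D^{k/2}$.

**Semidefinite constraints:** A convex set has a *lift of size $N_0$* if it is an affine image of an affine slice of the cone of $N_0\times N_0$ positive semidefinite matrices. Its *Gaussian width* is $\mathbb E\sup_t\langle g,t\rangle$, with $t$ in the set and $g\sim N(0,I)$. Appendix D bounds the detection complexity of such sets by their squared width, up to logarithms.

## 3 Main Results

### 3.1 The square law

**Theorem 3.1 (Main Theorem).** *Let $H$ be a degree-$D$ test of complexity $m$ for $T_\gamma$. Let $L\ge1$ be an integer, let $p\ge2$ be a power of two, and let $\epsilon\le c$. Suppose that*
$$n\ \ge\ \frac{m^{2+1/L}}{\epsilon^2}\; d^{\,CD^2/p}\,\big(pD\log(dn)\big)^{C_L}.$$
*Given $H$ and an $\epsilon$-corrupted sample from either model of Section 2.1, Algorithm 1 runs in time $\mathrm{poly}(n)\,d^{\,C_LD^2p^L}$. It outputs a convex set $\mathcal S$, with a separation oracle of the same running time. With probability at least $0.9$, the set $\mathcal S$ contains $\theta$, and*
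$$|\theta'-\theta|\le\frac C\gamma\,\epsilon\sqrt{\log(1/\epsilon)}$$
*for every $\theta'\in\mathcal S$ such that $\theta'-\theta$ is a multiple of a vector in $T$.*

To obtain a point estimate, pick a point of $\mathcal S$ that satisfies the constraint, or minimize over $\mathcal S$ a convex penalty whose descent directions at $\theta$ lie in $T$. There are two useful ways to choose the parameters for a fixed $\eta>0$.

- For constant $D$, large constants $L$ and $p$ give **polynomial time** with $m^2d^\eta/\epsilon^2$ samples, up to logarithms.
- For any $D$, the choice $p\asymp D^2\log d$ gives $m^{2+\eta}\,\mathrm{poly}(D\log(d/\epsilon))/\epsilon^2$ samples and time $\mathrm{poly}(n)\exp(\mathrm{poly}(D\log d))$.

The algorithm uses $T$ only through $H$. This tensor does not depend on the data. It is explicit in the first example above, but we do not claim that it is easy to compute from every description of $T$.

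For the converse, recall that the oracle $\mathrm{VSTAT}(n)$ of [14] answers a $[0,1]$-valued query of mean $a$ to within $\max\{1/n,\sqrt{a(1-a)/n}\}$.

**Theorem 3.2 (Lower bound for every structure).** *Let $m=m_{D,\gamma}(T)\ge4/\gamma^2$ and $\rho=\epsilon/(2\gamma)$. There is a random distribution $P$, always within total variation distance $\epsilon/2$ of $N(\rho t,I)$ for some $t\in T$, with the following properties.*

1. *Every polynomial $Z$ of degree at most $D$ in $n$ samples satisfies*
$$\big|\mathbb E_P Z-\mathbb E_0Z\big|^2\le\big(e^{\,n\epsilon^2/(\gamma^4m^2)}-1\big)\operatorname{Var}_0(Z).$$
*Here the subscript $0$ refers to $N(0,I)$, and $\mathbb E_P$ also averages over $P$.*
2. *If $n\le c_\gamma m^2/\epsilon^2$, then no algorithm making $q$ queries to $\mathrm{VSTAT}(n)$ distinguishes $P$ from $N(0,I)$ with advantage above $q\,2^{1-D}$.*

Theorem 3.1 solves this testing problem once $\rho$ is larger by a factor $C\sqrt{\log(1/\epsilon)}$: one checks whether $0\in\mathcal S$. For fixed $\gamma$, the two theorems therefore agree up to that factor in the error, and up to $m^\eta\,\mathrm{poly}(D\log(d/\epsilon))$ in the sample size. Decreasing $\gamma$ in Theorem 3.2 gives lower bounds for larger errors.

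### 3.2 Returning to the examples

**Corollary 3.1 (Symmetric convex constraints).** *Let $K$ be a symmetric convex body with an efficient separation oracle, and let $\theta\in K$. Fix $\gamma$, put $\rho=\epsilon/(2\gamma)$ and $T=\{t:|t|=1,\ \rho t\in K\}$, and suppose $m=m_{D,\gamma}(T)\ge4/\gamma^2$. With the samples and time of Theorem 3.1, one can estimate $\theta$ to error $O(\epsilon\sqrt{\log(1/\epsilon)})$. Estimating a mean in $K$ to error below $\rho/2$ needs $\Omega(m^2/\epsilon^2)$ samples, in the sense of Theorem 3.2.*

Indeed, if two points of $K$ are at distance at least $2\rho$, the direction of their difference lies in $T$. So any point of $\mathcal S\cap K$ is a good estimate. The lower bound holds because $K$ contains $0$ and $\rho T$.

For group sparsity, minimizing $\sum_j|\theta'_{G_j}|$ over $\mathcal S$ gives an estimator with about $s^2k/\epsilon^2$ samples, and Theorem 3.2 shows that this is tight. The case $k=1$ recovers the exponent of [13]. For low-rank matrices and tensors of fixed order, the answer is about $d/\epsilon^2$, the same as with no structure at all.

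**Corollary 3.2 (Semidefinite constraints).** *Let $\theta\in K$, where $K$ is compact and has a lift of size $N_0$. Let $w$ be the Gaussian width of $\{t\in(K-K)/\epsilon:|t|\le1\}$, and fix $\eta>0$. In both models of Section 2.1, there is an estimator that attains error $O(\epsilon\sqrt{\log(1/\epsilon)})$ with probability $0.9$ from*
$$\frac{(1+w^2)^{2+\eta}}{\epsilon^2}\ \mathrm{polylog}(N_0d/\epsilon)$$
*corrupted samples. After preprocessing that does not depend on the data, it runs in time $\mathrm{poly}(n)\exp(\mathrm{polylog}(N_0d))$.*

With clean data, least squares over $K$ reaches error $O(\epsilon)$ from about $w^2/\epsilon^2$ samples. Robustness therefore costs at most essentially a square, and the sparse example shows that the exponent $2$ cannot be lowered.

## 4 The Algorithm and Technical Insights

**From tests to operator norms:** A polynomial test is neither convex nor robust, so we first replace it by seminorms. A *pencil* is a tuple of matrices $A=(A_1,\dots,A_d)$. We write $A(v)=\sum_jv_jA_j$ and
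$$\operatorname{col}(A)=\Big\|\sum_jA_j^\top A_j\Big\|^{1/2},\qquad\operatorname{row}(A)=\Big\|\sum_jA_jA_j^\top\Big\|^{1/2}.$$
Note that $\|A(v)\|\le|v|\min\{\operatorname{col}(A),\operatorname{row}(A)\}$. We show that a test of complexity $m$ yields pencils that see every $v\in T_\gamma$ and for which the *product* $\operatorname{col}(A)\operatorname{row}(A)$ is about $m$. The ratio of the two norms cannot be controlled. It is $1$ for sparse vectors and $\sqrt d$ for the whole sphere.

**Cancellation between ratios:** A quadratic form in the noise pays only for the product of the two norms, which is the source of the square law. The difficulty is that a unit vector may be a sum of long vectors that come from pencils with different ratios. Bounding the cross terms directly would lead to $m^3$ samples. We instead remove the pencils one at a time, starting with the most unbalanced, and take a trace after each removal.

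The proof uses several known tools. Flattening bounds for matrix chaos go back to Haagerup and Pisier [16]; see also [3]. The geometric mean of row and column norms is familiar from Pisier's operator Hilbert space [24]. Cauchy–Schwarz steps and high powers are standard in tensor certificates [5, 18]. The reweighting step adapts [9, 13].

### 4.1 Analysis of the algorithm

**Lemma 4.1 (Pencils).** *From $H$ one can construct pencils $A^1,\dots,A^L$ of $N\times N$ matrices, with $N\le d^{CD^2}$, and numbers $\mu\le(Cm\log^2(2dm))^{1+1/(2L)}$ and $1\le c_1\le\dots\le c_L\le\sqrt\mu$, such that:*

1. *$\operatorname{col}(A^l)\le c_l$ and $\operatorname{row}(A^l)\le\mu/c_l$;*
2. *$\max_l\|A^l(v)\|\ge1$ for all $v\in T_\gamma$;*
3. *each set $U_l=\{(\langle\phi,A^l_j\psi\rangle)_{j\le d}:|\phi|,|\psi|\le1\}$ is convex.*

Introduce variables $\phi_l,\psi_l\in\mathbb R^N$, and define the vectors of polynomials
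$$u_l=(\langle\phi_l,A^l_j\psi_l\rangle)_{j\le d},\qquad z_l=u_l+\dots+u_L,\qquad z_{L+1}=0 .$$
We impose the constraints
$$|\phi_l|^2\le1,\qquad|\psi_l|^2\le1,\qquad|z_1|^2\le1,\qquad|z_{l+1}|^2\le(L+1)^2c_l^2 . \tag{2}$$

A *pseudo-expectation of degree $\Delta$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\Delta$ with $\tilde{\mathbb E}1=1$. It must be nonnegative on sums of squares, and on products of a sum of squares with the slack of a constraint in (2). Such functionals satisfy the Cauchy–Schwarz inequality, and one can optimize over them by semidefinite programming [4]. Define
$$\mathcal M=\{\tilde{\mathbb E}\,z_1z_1^\top:\ \tilde{\mathbb E}\text{ has degree }8(2p)^L\},\qquad\|y\|_{\mathcal M}=\sup_{M\in\mathcal M}\sqrt{y^\top My}.$$
Every $M\in\mathcal M$ is positive semidefinite with trace at most one. This set takes the place of the sparse PCA relaxation used in [13].

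**Lemma 4.2 (The seminorm sees the structure).** *We have $\|t\|_{\mathcal M}\ge\gamma$ for all $t\in T$. Moreover, $\|y\|_{\mathcal M}\le\sum_l\|A^l(y)\|$ for all $y$.*

**Lemma 4.3 (Certificate).** *Let $X$ be an $n\times d$ standard Gaussian matrix with $n\ge\mu^2$, and put $\Gamma=N^{1/p}\log(2Nn)$. Then*
$$\mathbb E\sup_{M\in\mathcal M}\big|\langle X^\top X-nI,M\rangle\big|\le\sqrt n\;\mu\,\Gamma\,(CLp)^{4L}.$$

> **Algorithm 1.**
> 1. Build $\mathcal M$ from $H$. For a center $b$, let $w(b)$ minimize
> $$\sup_{M\in\mathcal M}\Big\langle\frac1n\sum_iw_i(x_i-b)(x_i-b)^\top-I,\ M\Big\rangle$$
> over $w\in[0,1]^n$ with $\sum_iw_i\ge(1-\epsilon)n$.
> 2. For a mean, start with $b$ equal to the coordinatewise median. Repeat $b\leftarrow b+\frac1n\sum_iw_i(b)(x_i-b)$ for $C\log(d/\epsilon)$ rounds, and set $\tilde\theta=b$.
> 3. For a regression functional, set $\tilde\theta=\frac1n\sum_iw_i(0)f(x_i,y_i)x_i$.
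> 4. Output $\mathcal S=\{\theta':\|\theta'-\tilde\theta\|_{\mathcal M}\le C\epsilon\sqrt{\log(1/\epsilon)}\}$.

Each optimization is convex, and additive accuracy $\epsilon^2$ suffices.

## 5 Conclusion and Future Directions

The $s^2$ sample size of robust sparse estimation is the square of the sample size for sparse detection, and the same relation holds for every structure. Three questions remain. The first is whether the factor $m^\eta$ can be removed. The second is whether a good test can be computed efficiently from a lift of the constraint set. The third is whether the law extends to covariance functionals and to non-Gaussian noise.

## Appendix A. Proofs for Section 4.1

We use the Gaussian series bound [26, Theorem 4.1.1]. For a pencil $B$ of $d_1\times d_2$ matrices and a standard Gaussian vector $g$,
$$\mathbb E\|B(g)\|\le\sqrt{2\log(d_1+d_2)}\ \max\{\operatorname{col}(B),\operatorname{row}(B)\}. \tag{3}$$

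### A.1 Proof of Lemma 4.1

We build a tree whose nodes at level $a$ are nonzero orthogonal projections on $(\mathbb R^d)^{\otimes a}$. The root, at level $D$, projects onto $H$.

Given a node $\Pi$ at level $a\ge1$, define $B_j\psi=\Pi(e_j\otimes\psi)$ for $\psi\in(\mathbb R^d)^{\otimes(a-1)}$. Then $\sum_jB_jB_j^\top=\Pi$. The matrix $V=\sum_jB_j^\top B_j$ has trace $\operatorname{rank}\Pi$ and norm at most $d$. The children of $\Pi$ are the nonzero spectral projections $\Pi_\lambda$ of $V$ for the intervals $(\lambda/2,\lambda]$, where $\lambda\in2^{\mathbb Z}$. To each child we attach the pencil $B^\lambda=(B_j\Pi_\lambda)_j$. We have
$$\operatorname{row}(B^\lambda)\le1,\qquad\operatorname{col}(B^\lambda)\le\sqrt\lambda,\qquad\operatorname{rank}\Pi_\lambda\le(2/\lambda)\operatorname{rank}\Pi .$$

Fix $v\in T_\gamma$ and put $s(\Pi)=|\Pi v^{\otimes a}|/(\operatorname{rank}\Pi)^{1/4}$. Every $B_j$ vanishes on $\ker V$, so $\Pi v^{\otimes a}=\sum_\lambda B^\lambda(v)\,\Pi_\lambda v^{\otimes(a-1)}$. It follows that
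$$s(\Pi)\le h(\Pi)\max_\lambda s(\Pi_\lambda),\qquad\text{where }h(\Pi)=\sum_\lambda(2/\lambda)^{1/4}\|B^\lambda(v)\| .$$
At the root $s\ge m^{-D/2}$, and at level $0$ we have $s=1$. Hence some node has $h(\Pi)\ge m^{-1/2}$.

Since $\|B^\lambda(v)\|\le2\sqrt\lambda$, the terms with $\lambda\le c/m^2$ contribute at most $m^{-1/2}/2$ to $h(\Pi)$. There are at most $J=C\log(2dm)$ other terms. So one of the rescaled pencils
$$A=2J\sqrt m\,(2/\lambda)^{1/4}B^\lambda$$
has $\|A(v)\|\ge1$. Every rescaled pencil satisfies $\operatorname{col}(A)\operatorname{row}(A)\le m_1:=6J^2m$.

Transpose pencils as needed so that $\operatorname{col}(A)\le\operatorname{row}(A)$. Discard those with $\operatorname{col}(A)<1/2$, since they have $\|A(v)\|<1$ on all of $T_\gamma$. Put $c_l=m_1^{l/(2L)}$ and $\mu=2m_1^{1+1/(2L)}$. Assign each remaining pencil to the least $l\ge1$ with $\operatorname{col}(A)\le c_l$. Then $l\le L$ and $\operatorname{col}(A)\ge c_{l-1}/2$, so $\operatorname{row}(A)\le\mu/c_l$.

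Let $A^l$ be the direct sum of the pencils assigned to $l$, padded with zeros to a common square size. The tree has $d^{O(D^2)}$ nodes, so this size is $d^{O(D^2)}$, and claims 1 and 2 hold. Finally, tensor each matrix with an identity matrix of the same size. This changes none of the norms, and makes $U_l$ a linear image of the nuclear norm ball, which gives claim 3. ∎

### A.2 Proof of Lemma 4.2

The set $U=U_1+\dots+U_L$ is convex, with support function $\sum_l\|A^l(\cdot)\|$. Vectors in $U_l$ have norm at most $c_l$. So for real values of the variables, the first three constraints in (2) imply the fourth. Hence $uu^\top\in\mathcal M$ for every $u\in U$ with $|u|\le1$. By convex duality,
$$\|t\|_{\mathcal M}\ge\max_{u\in U,\,|u|\le1}\langle t,u\rangle=\inf_v\Big(|t-v|+\sum_l\|A^l(v)\|\Big)\ge\gamma .$$
The last step holds because either $|t-v|>\gamma$ or $v\in T_\gamma$.

For the second claim, $\|A^l(y)\|^2|\phi_l|^2|\psi_l|^2-\langle y,u_l\rangle^2$ is a sum of squares. Thus $\tilde{\mathbb E}\langle y,u_l\rangle^2\le\|A^l(y)\|^2$, and the triangle inequality finishes the proof. ∎

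### A.3 A norm on matrix-valued tensors

Let $F=(F_{a_1\dots a_q})$ be a tensor with $q$ slots whose entries are square matrices. For $s\in\{\pm1\}^q$, the *flattening* $F^{[s]}$ is the block matrix whose block rows are indexed by the $a_i$ with $s_i=+1$, and whose block columns are indexed by the others. For $\sigma\in\{\pm1\}^q$ and $\tau\in(0,1]$, define
$$[F]_{\sigma,\tau}=\max_s\ \tau^{-\langle\sigma,s\rangle/2}\,\|F^{[s]}\| .$$
Transposing all entries has the same effect as replacing $\sigma$ by $-\sigma$.

Put $\tau_l=c_l^2/\mu$ and $\tau_{L+1}=1$, so that $1/\mu\le\tau_1\le\dots\le\tau_{L+1}$. A pencil is a tensor with one slot, and Lemma 4.1 says that
$$[A^l]_{+1,\tau_l}=[(A^l)^\top]_{-1,\tau_l}\le\sqrt\mu . \tag{4}$$

**Lemma A.1.** *The norm has the following properties.*

*(a) If $F$ has scalar entries and $\tau\le\tau'\le1$, then $[F]_{\sigma,\tau'}\le[F]_{\sigma,\tau}$.*

*(b) Let $F$ have $k\times k$ entries and $q$ slots with indices in $[n]$. Let $A$ be an $N\times N$ pencil with $[A]_{-\sigma_1,\tau}\le\sqrt\mu$. For a standard Gaussian $n\times d$ matrix $X$, put*
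$$F'_{a_2\dots a_q}=\sum_{a,j}X_{aj}\,F_{aa_2\dots a_q}\otimes A_j .$$
*Then, with $\sigma'=(\sigma_2,\dots,\sigma_q)$,*
$$\mathbb E[F']_{\sigma',\tau}\le\sqrt{2\mu\log\big((2n)^qkN\big)}\ [F]_{\sigma,\tau}.$$

*(c) Let $G$ have $k\times k$ entries. Form the scalar tensor*
$$S_{a^1\dots a^{2p}}=\operatorname{tr}\big(G_{a^1}^\top G_{a^2}\cdots G_{a^{2p-1}}^\top G_{a^{2p}}\big),$$
*where each $a^i$ is a multi-index. Let $\pi$ be a set of disjoint pairs of slots, each pair joining two different factors. Let $S_\pi$ be obtained by equating the two indices in each pair and summing over them. Then*
$$[S_\pi]_{\sigma',\tau}\le k\,\tau^{-|\pi|}\,[G]_{\sigma,\tau}^{2p},$$
*where $\sigma'$ is inherited from $\sigma$, with the signs reversed in transposed factors.*

*Proof.* (a) For scalar entries, $F^{[-s]}$ is the transpose of $F^{[s]}$. Hence $[F]_{\sigma,\tau}=\max_s\tau^{-|\langle\sigma,s\rangle|/2}\|F^{[s]}\|$, which is nonincreasing in $\tau$.

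(b) Each flattening $F'^{[s']}$ is a Gaussian series. Its column and row norms are the two numbers
$$\|F^{[\pm1,s']}\|\,\|A^{[\pm1]}\|\le\sqrt\mu\ \tau^{\langle\sigma',s'\rangle/2}\,[F]_{\sigma,\tau},$$
because the powers of $\tau$ coming from the first slot and from $A$ cancel. Apply (3) to the direct sum over $s'$ of the matrices $\tau^{-\langle\sigma',s'\rangle/2}F'^{[s']}$.

(c) Fix signs $s$ on the unpaired slots. Give each paired slot the sign $-1$ in the left factor and $+1$ in the right factor. Before the trace is taken, the flattening of the contracted product is a product of $2p$ matrices. Up to a permutation of indices, each of them is the corresponding flattening of one factor, tensored with an identity. The identity carries the unpaired column indices of factors to its left, the unpaired row indices of factors to its right, and the pairs that pass over it.

The product therefore has norm at most $[G]_{\sigma,\tau}^{2p}\,\tau^{\langle\sigma',s\rangle/2}$, times $\tau^{-1/2}$ for each of the $2|\pi|$ paired slots. Taking the trace adds $k$ submatrices of this product. ∎

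Part (a) fails for matrix entries. This is why we take a trace before passing from one pencil to the next.

### A.4 Proof of Lemma 4.3

For a polynomial $Z$ in the variables $\phi_l,\psi_l$, let $\|Z\|_{(\Delta)}=\sup|\tilde{\mathbb E}Z|$ over pseudo-expectations of degree $\Delta$. This is a seminorm, and it is nonincreasing in $\Delta$. For a large constant $C_0$, put
$$\Delta_l=4(2p)^{L+1-l},\qquad\Lambda_l=\Gamma\,(C_0Lp)^{4(L+1-l)}.$$

**Claim.** *Let $1\le l\le L+1$. Let $F$ be a scalar tensor with $q$ slots, and let $X_1,\dots,X_q$ be independent standard Gaussian $n\times d$ matrices. For every $\sigma$,*
$$\mathbb E\,\big\|\langle F,\ X_1z_l\otimes\dots\otimes X_qz_l\rangle\big\|_{(q\Delta_l)}\le(q\Lambda_l\mu)^{q/2}\,[F]_{\sigma,\tau_l}.$$

We use two standard identities for Wick powers [20, Chapters 3 and 4]. For $y=Xz$,
$$y^{\otimes k}=\sum_\pi|z|^{2|\pi|}\ I_\pi\otimes{:}y^{\otimes(k-2|\pi|)}{:} \tag{5}$$
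where $\pi$ ranges over the partial matchings of the $k$ slots, and $I_\pi$ places an identity matrix on each pair. If $X=k^{-1/2}\sum_{i\le k}X^{(i)}$ with independent standard Gaussian $X^{(i)}$, then
$${:}y^{\otimes k}{:}\ =\ k^{k/2}\ \mathbb E\big[X^{(1)}z\otimes\dots\otimes X^{(k)}z\ \big|\ X\big]. \tag{6}$$
Both are polynomial identities in $z$.

We prove the claim by downward induction on $l$. It is trivial if $q=0$, with $0^0=1$, or if $l=L+1$. Otherwise substitute $z_l=u_l+z_{l+1}$. This writes the polynomial as $\sum_{I\subseteq[q]}Z_I$, where $Z_I$ has $u_l$ in the slots of $I$ and $z_{l+1}$ in the slots of $J=[q]\setminus I$.

*Step 1: absorb $u_l$.* Apply Lemma A.1(b) to each slot $i\in I$ in turn, with the matrix $X_i$. Use the pencil $A^l$ if $\sigma_i=-1$ and its transpose otherwise, as (4) permits. We obtain a tensor $G$ with slots $J$ and entries of size $N^{|I|}$. It depends only on $(X_i)_{i\in I}$, and
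$$\mathbb E[G]_{\sigma_J,\tau_l}\le\big(Cq\mu\log(2Nn)\big)^{|I|/2}\,[F]_{\sigma,\tau_l}. \tag{7}$$
Let $G(y)$ be the matrix obtained by contracting each slot $j\in J$ with $y_j=X_jz_{l+1}$. Then $Z_I=\langle\Phi,G(y)\Psi\rangle$, where $\Phi$ and $\Psi$ are tensor products of copies of $\phi_l$ and $\psi_l$.

*Step 2: pass to a trace.* Let $\tilde{\mathbb E}$ have degree $q\Delta_l\ge8pq$, and put $Y=G(y)^\top G(y)$. By (2), each of $\tilde{\mathbb E}|\Phi|^2$, $\tilde{\mathbb E}|\Psi|^2$ and $\tilde{\mathbb E}|\Psi|^4$ is at most $1$. Write $a_k=\tilde{\mathbb E}\langle\Psi,Y^k\Psi\rangle$. Cauchy–Schwarz gives
$$(\tilde{\mathbb E}Z_I)^2\le a_1,\qquad a_k^2\le a_{2k}\ \ (k\le p/4),\qquad a_{p/2}^2\le\tilde{\mathbb E}\operatorname{tr}Y^p .$$
Therefore $|\tilde{\mathbb E}Z_I|^{2p}\le\tilde{\mathbb E}\operatorname{tr}Y^p$.

*Step 3: expand the trace.* Each $y_j$ occurs once in each of the $2p$ factors of $\operatorname{tr}Y^p$. Apply (5) to each $y_j$. In the notation of Lemma A.1(c),
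$$\operatorname{tr}Y^p=\sum_\pi|z_{l+1}|^{2|\pi|}\,W_\pi,\qquad W_\pi=\Big\langle S_\pi,\ \bigotimes_{j\in J}{:}y_j^{\otimes k_j}{:}\Big\rangle .$$
There are at most $(2p)^{2p|J|}$ matchings $\pi$. Each leaves $k_j\le2p$ unpaired copies of $y_j$, for a total of $q'=2p|J|-2|\pi|$ unpaired slots.

The polynomial $|z_{l+1}|^{2|\pi|}$ is a sum of squares. By (2), its pseudo-expectation is at most $((L+1)c_l)^{2|\pi|}$. Reweighting $\tilde{\mathbb E}$ by it gives a pseudo-expectation of degree $q\Delta_l-4|\pi|\ge q'\Delta_{l+1}$. (If the weight has pseudo-expectation zero, the term vanishes by Cauchy–Schwarz.) Hence
$$\|Z_I\|_{(q\Delta_l)}^{2p}\le\sum_\pi\big((L+1)c_l\big)^{2|\pi|}\,\|W_\pi\|_{(q'\Delta_{l+1})}. \tag{8}$$

*Step 4: apply the induction hypothesis.* Condition on $(X_i)_{i\in I}$. By (6) and Jensen's inequality, we may give each slot of $W_\pi$ its own independent Gaussian matrix, at the cost of a factor $(2p)^{p|J|}$. The tensor $S_\pi$ is scalar. So the induction hypothesis and Lemma A.1(a) and (c) give
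$$\mathbb E\|W_\pi\|_{(q'\Delta_{l+1})}\le(2p)^{p|J|}\,(2pq\Lambda_{l+1}\mu)^{q'/2}\,N^{|I|}\,\tau_l^{-|\pi|}\,[G]_{\sigma_J,\tau_l}^{2p}.$$
Now $c_l^2/\tau_l=\mu$ and $q'/2+|\pi|=p|J|$, so every term of (8) carries the same power $\mu^{p|J|}$. Sum over $\pi$, take the $2p$-th root and use Jensen's inequality again. The conditional expectation of $\|Z_I\|_{(q\Delta_l)}$ is at most
$$N^{|I|/(2p)}\,\big((2p)^4(L+1)^2q\Lambda_{l+1}\mu\big)^{|J|/2}\,[G]_{\sigma_J,\tau_l}.$$
For large $C_0$, combining this with (7) gives
$$\mathbb E\|Z_I\|_{(q\Delta_l)}\le(q\Lambda_l\mu/4)^{q/2}\,[F]_{\sigma,\tau_l}.$$
Summing over the $2^q$ sets $I$ proves the claim.

To deduce the lemma, take $l=1$, $q=2$, $\sigma=(+1,-1)$, and let $F$ be the $n\times n$ identity. Its flattenings have norm $\sqrt n$ when $\langle\sigma,s\rangle=0$, and norm $1$ otherwise. Since $1/\tau_1\le\mu\le\sqrt n$, we get $[F]_{\sigma,\tau_1}\le\sqrt n$. Finally, $|Xz_1|^2-n|z_1|^2=\langle F,{:}(Xz_1)^{\otimes2}{:}\rangle$, so (6) and the claim give the stated bound. ∎

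## Appendix B. Proof of Theorem 3.1

Let $\xi_1,\dots,\xi_n$ be the standard Gaussian vectors before corruption. Thus $\xi_i=x_i-\theta$ for a mean, and $\xi_i=x_i$ for a regression functional. Let $f_i$ be the clean values of $f$. Put $\kappa=C\epsilon\log(1/\epsilon)$ and $\bar\mu=\mu\Gamma(CLp)^{4L}$. The hypothesis on $n$ ensures that $n\ge C\bar\mu^2/\epsilon^2$.

**Deterministic conditions.** We show that the following hold together with probability at least $0.95$.

1. $\|\frac1n\sum_i\xi_i\|_{\mathcal M}\le\epsilon$. For a regression functional, also $\|\frac1n\sum_if_i\xi_i-\theta\|_{\mathcal M}\le\epsilon$.
2. $|\frac1n\sum_i\xi_i^\top M\xi_i-\operatorname{tr}M|\le\kappa$ for all $M\in\mathcal M$.
3. $\frac1n\sum_ia_i\,\xi_i^\top M\xi_i\le\kappa$ for all $M\in\mathcal M$ and all $a\in[0,1]^n$ with $\sum_ia_i\le2\epsilon n$.

By Lemma 4.2 and (3), the first quantity in condition 1 has mean at most $\bar\mu/\sqrt n$. By symmetrization and the contraction principle, the second has mean at most twice that. Markov's inequality then gives condition 1. It gives condition 2 by Lemma 4.3.

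For condition 3 it suffices to treat indicators of sets $S$ of size $2\epsilon n$. The function $\sup_M(\sum_{i\in S}\xi_i^\top M\xi_i)^{1/2}$ is $1$-Lipschitz in $(\xi_i)_{i\in S}$. By Lemma 4.3 with $2\epsilon n$ rows, its mean is at most $2\sqrt{\epsilon n}$. Gaussian concentration and a union bound over the $e^{O(\epsilon n\log(1/\epsilon))}$ sets give condition 3.

We will also use the Cauchy–Schwarz inequality in the form
$$\Big\|\frac1n\sum_ia_iy_i\Big\|_{\mathcal M}^2\le\Big(\frac1n\sum_i|a_i|\Big)\sup_{M\in\mathcal M}\frac1n\sum_i|a_i|\,y_i^\top My_i . \tag{9}$$

**One reweighting step.** Let $\mathcal B$ be the set of corrupted indices. For a center $b$, let $e$ be the mean of the clean distribution of $x$ minus $b$, and put $R=\|e\|_{\mathcal M}$. Any feasible $w$ puts weight at least $(1-2\epsilon)n$ outside $\mathcal B$. So the three conditions and (9) give, for all $M\in\mathcal M$,
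$$\Big\|\frac1n\sum_{i\notin\mathcal B}w_i\xi_i\Big\|_{\mathcal M}\le C\sqrt{\epsilon\kappa},\qquad\Big|\frac1n\sum_{i\notin\mathcal B}w_i(\xi_i+e)^\top M(\xi_i+e)-\operatorname{tr}M\Big|\le C(\kappa+R^2). \tag{10}$$
The indicator of the complement of $\mathcal B$ is feasible, so the optimal value in step 1 of the algorithm is at most $C(\kappa+R^2)$. Subtracting the clean part by (10), the weights $w=w(b)$ satisfy
$$\sup_{M\in\mathcal M}\frac1n\sum_{i\in\mathcal B}w_i(x_i-b)^\top M(x_i-b)\le C(\kappa+R^2). \tag{11}$$

**Means.** The next center $b'$ satisfies
$$b'-\theta=\frac1n\sum_{i\notin\mathcal B}w_i\xi_i-\Big(1-\frac1n\sum_{i\notin\mathcal B}w_i\Big)e+\frac1n\sum_{i\in\mathcal B}w_i(x_i-b).$$
By (9), (10) and (11), we have $\|b'-\theta\|_{\mathcal M}\le C\sqrt{\epsilon\kappa}+C\sqrt\epsilon\,R$. For small $\epsilon$ the last term is at most $R/2$. With probability $0.99$, the coordinatewise median has $R\le\sqrt d$. After $C\log(d/\epsilon)$ rounds we therefore have $\|\tilde\theta-\theta\|_{\mathcal M}\le C\sqrt{\epsilon\kappa}$.

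**Regression functionals.** Here $b=0$ and $R=0$. The estimate differs from $\frac1n\sum_if_i\xi_i$ by the removed clean weight and by the corrupted points. Both contributions are at most $C\sqrt{\epsilon\kappa}$, by (9) together with condition 3 and (11). Condition 1 then gives $\|\tilde\theta-\theta\|_{\mathcal M}\le C\sqrt{\epsilon\kappa}$.

In both cases $\theta\in\mathcal S$. If $\theta'\in\mathcal S$ and $\theta'-\theta$ is a multiple of a vector in $T$, then Lemma 4.2 gives
$$\gamma|\theta'-\theta|\le\|\theta'-\theta\|_{\mathcal M}\le C\epsilon\sqrt{\log(1/\epsilon)} .$$
The relaxation has $2LN$ variables and degree $8(2p)^L$, which gives the running time. ∎

## Appendix C. Proof of Theorem 3.2

As in [12], we use the outliers to cancel the mean. Draw $v$ from a minimizer in (1), and choose $t\in T$ with $|t-v|\le\gamma$. Put $\alpha=\epsilon/4$. Let $\zeta$ equal $\rho$ with probability $1-\alpha$, and $-\rho(1-\alpha)/\alpha$ otherwise. Let $P_v$ be the law of $\zeta v+g$, where $g\sim N(0,I)$ is independent of $\zeta$. Its distance from $N(\rho t,I)$ is at most $\alpha+\rho\gamma/2=\epsilon/2$.

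We have $\mathbb E\zeta=0$ and $|\mathbb E\zeta^j|\le\alpha(2/\gamma)^j$ for $j\ge2$. The likelihood ratios $\mathcal L_v=dP_v/dN(0,I)$ satisfy
$$\mathbb E_0\,\mathcal L_v\mathcal L_{v'}=1+\chi(\langle v,v'\rangle),\qquad\chi(z)=\sum_{j\ge2}\frac{(\mathbb E\zeta^j)^2}{j!}z^j,$$
where the term $z^j$ comes from the Hermite components of degree $j$.

*Part 1.* With $n$ samples, the degree-$D$ part of the averaged likelihood ratio has squared norm $\sum_{j\le D}b_j\,\mathbb E\langle v,v'\rangle^j$. Here $b_j\ge0$ are the Taylor coefficients of $(1+\chi)^n$. Since $\mathbb E|\langle v,v'\rangle|^j\le m^{-j}$ for $j\le D$, the sum is at most $(1+\chi(1/m))^n$. For $m\ge4/\gamma^2$ we have $\chi(1/m)\le\epsilon^2/(\gamma^4m^2)$. Cauchy–Schwarz gives the claim.

*Part 2.* Fix a query with mean $a_0$ under the null and mean $a_v$ under $P_v$. Suppose $a_0$ is not a valid answer for $P_v$. Then
$$a_0(1-a_0)\le a_v(1-a_v)+|a_v-a_0|<2n(a_v-a_0)^2 .$$
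Let $E$ be the set of such $v$ with a given sign of $a_v-a_0$, and suppose $E$ has probability at least $2^{-D}$. Averaging over $E$ and applying Cauchy–Schwarz gives
$$\frac1{2n}<\mathbb E\big[\chi(\langle v,v'\rangle)\ \big|\ v,v'\in E\big].$$
Since $|\langle v,v'\rangle|\le9/4$, we have $|\chi(\langle v,v'\rangle)|\le C_\gamma\epsilon^2\langle v,v'\rangle^2$. By Hölder's inequality, the right side above is at most $16C_\gamma\epsilon^2/m^2$. This is a contradiction for small $c_\gamma$.

So the null answer to each query is valid except with probability $2^{1-D}$. A union bound over the queries made on the null answers finishes the proof. ∎

## Appendix D. Proof of Corollary 3.2

Let $T$ be the set of unit vectors in $(K-K)/\epsilon$, and take $\gamma=1/2$. If $T$ is empty, any point of $K$ will do. Otherwise the corollary follows from Theorem 3.1 and the proposition below, by choosing a point of $\mathcal S\cap K$.

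The proposition belongs to the line of work that approximates semidefinite factorizations by low-degree polynomials [8], which recently led to exponential lower bounds on lift sizes [1, 2]. We give a direct proof of the form we need and claim no novelty for the technique.

**Proposition D.1.** *Let $T\subseteq\mathcal C$, where $\mathcal C$ lies in the unit ball, has Gaussian width $w$, and has a lift of size $N-1\ge d$. For every even $D\ge C\log^2N$,*
$$m_{D,1/2}(T)\le C(w^2+\log N)\log N .$$

*Proof.* Draw $v$ from a finitely supported minimizer in (1), and choose $t\in T$ with $|t-v|\le1/2$. Then $\langle t,v\rangle\ge1/2$. Put
$$J=\lceil C\log N\rceil,\qquad W=w+\sqrt{2J},\qquad B=2\sqrt d+2\sqrt{2J}.$$
Let $\mathcal G$ be the set of $g$ with $\sup_{t\in\mathcal C}\langle g,t\rangle\le W$ and $|g|\le B/2$. Its Gaussian measure is at least $1-2e^{-J}$.

*Factorization.* By the factorization theorem for lifts [15], there are positive semidefinite $N\times N$ matrices $U(t)$ and $Q(g)$ with
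$$W-\langle g,t\rangle=\langle U(t),Q(g)\rangle\in[0,B]\qquad(g\in\mathcal G).$$
Choose $Q$ measurably, and set $Q=0$ outside $\mathcal G$. Restrict to the span of the ranges of the finitely many $U(t)$. Change basis so that the matrix of largest determinant in their convex hull is the identity. Then $\operatorname{tr}U(t)\le N$ by first-order optimality, and $\operatorname{tr}Q\le B$.

*Polynomial approximation.* Let $\mathsf T_\varrho$ be the Ornstein–Uhlenbeck operator, with $\varrho=2^{-1/J}$. Put $B_j=4^{-j}B$ and $Q_0=Q$, and define
$$M_j=\mathsf T_\varrho Q_j,\qquad Q_{j+1}=M_j-M_j^2/B_j .$$
By induction, $0\preceq Q_j\preceq B_jI$. Telescoping gives
$$\mathsf T_{1/2}Q=\sum_{j<J}\mathsf T_\varrho^{J-1-j}(M_j^2)/B_j+Q_J .$$
Define $S$ by dropping $Q_J$ and replacing each $M_j$ by its Hermite truncation at degree $\ell=4J^2$. Then $S$ is a polynomial of degree at most $2\ell\le D$, and it is positive semidefinite everywhere.

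Let $a=(1+1/\varrho)/2$, so that its conjugate exponent is $a'=O(J)$. Hypercontractivity [20] states that $\|\mathsf T_{\sqrt\varrho}h\|_{2a}\le\|h\|_2$. So each entry of the truncation error of $M_j$ has $L^{2a}$ norm at most $\varrho^{\ell/2}B_j=4^{-J}B_j$. Each entry of $\mathsf T_{1/2}Q-S$ therefore has $L^a$ norm at most $5NB4^{-J}$.

Consider the polynomial
$$e_t(g)=W-\tfrac12\langle g,t\rangle-\langle U(t),S(g)\rangle=\langle U(t),\mathsf T_{1/2}Q-S\rangle+\mathsf T_{1/2}\big[(W-\langle g,t\rangle)\mathbf 1_{\mathcal G^c}\big].$$
Expanding in the entries of $U(t)$ and $t$ gives $e_t=\sum_ib_i(t)E_i$. Here $|b_i|\le N$, the functions $E_i$ do not depend on $t$, and $\sum_i\|E_i\|_a\le1/(4N)$ by the choice of $J$.

*Shifting by the signal.* Put $\lambda=8W$ and $m=m_{D,1/2}(T)$, and suppose that $m\ge4a'\lambda^2$. Let $\mathcal L_v^{\le2\ell}$ be the likelihood ratio of $N(\lambda v,I)$, truncated at degree $2\ell$. Put $h_i=\mathbb E_{t,v}[b_i(t)\mathcal L_v^{\le2\ell}]$.

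The degree-$k$ part of $h_i$ has squared $L^2$ norm at most $N^2\lambda^{2k}\mathbb E|\langle v,v'\rangle|^k\le N^2(\lambda^2/m)^k$. By hypercontractivity,
$$\|h_i\|_{a'}\le N\sum_k(a'\lambda^2/m)^{k/2}\le2N .$$
Since $e_t$ has degree at most $2\ell$, Hölder's inequality gives
$$\big|\mathbb E\,e_t(g+\lambda v)\big|=\Big|\sum_i\mathbb E[E_ih_i]\Big|\le\tfrac12 .$$
On the other hand, $S\succeq0$ implies $\mathbb E\,e_t(g+\lambda v)\le W-\lambda/4=-W\le-1$. This contradiction shows that $m<4a'\lambda^2=O(JW^2)$. ∎
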